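\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ih}{\mathcal{I}_{\mathrm{hid}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{Tr}}

\title{Wide Bayesian neural networks are few edits from their prior:\\
sparse repriorisation and where it breaks down}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repriorisation converts between prior and posterior samples of a wide Bayesian neural
network (BNN) by rewriting its whole readout layer. We ask how many weights have to be
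rewritten when we are free to choose them. We find the answer up to constant factors for
fully-connected networks of any fixed depth, including ReLU and GELU networks, with width
and input dimension $d$, and $n\le d^2$ observations generated by the model on Gaussian
inputs. It is $\sqrt{nd}$ for $n\ll\sqrt d$, then $n\sqrt d$ up to $n=d$, and $d\sqrt n$
thereafter. The cost thus \emph{jumps} from $d^{3/4}$ to $d$ while the dataset grows by
only a constant factor. Below the jump, an explicit sparse update of the readout is
optimal. Above it, every procedure must edit the \emph{first} layer. The lower bounds
hold for computationally unbounded procedures, and use no Gaussian process approximation
of the posterior.
\end{abstract}

\section{Introduction}

The weight posterior of a wide Bayesian neural network (BNN) resembles its prior. Any
fixed finite set of weights reverts to its prior marginal as the width $d$ grows
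\citep{hron20}. The joint distribution does not, but \citet{hron22} removed the
discrepancy with a simple map $T$, which they call \emph{repriorisation}. It keeps the
hidden weights of a prior sample and moves the readout to its conditional posterior. For
a fixed dataset, the Kullback--Leibler (KL) divergence between the result and the true
posterior vanishes with width.

The map $T$ rewrites about $d$ weights out of order $d^2$. Its authors ask whether another
layer could take the place of the readout (their Appendix~E.1). We ask instead \emph{how
many weights have to change at all}. The weights may lie in any layer, and may be chosen
after looking at both the sample and the data. Read from prior to posterior, this is the
sparsest update that performs Bayesian inference. Read backwards, it is the sparsest
update that erases all statistical trace of the dataset.

Counting degrees of freedom suggests that $n$ observations cost $n$ edits, since $n$
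readout weights with linearly independent features can set $n$ outputs to any values.
The true cost is larger, and has three regimes (Table~\ref{tab:summary} and
Theorem~\ref{thm:main}). The first two do not meet: around $n=\sqrt d$, the cost rises
by a factor of $d^{1/4}$, and the layer that has to change switches from the last to the
first.

Our upper bounds apply the coupling of \citet{marton86,marton96} separately to the
readout and to the hidden layers (Section~\ref{sec:sparse}). The main work is in the
matching lower bounds (Section~\ref{sec:lower}). To our knowledge these are the first
for this problem. They extend to $n\asymp d^2$, where there are as many observations as
parameters.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
observations & $n\ll\sqrt d$ & $\sqrt d\ll n\le d$ & $d\le n\le d^2$\\
\midrule
weights changed by $T$ & $d$ & $T$ fails & $T$ fails\\
Marton's bound applied to all weights & $d\sqrt n$ & $d\sqrt n$ & $d\sqrt n$\\
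\textbf{optimal number (this paper)} & $\sqrt{nd}$ & $n\sqrt d$ & $d\sqrt n$\\
layer an optimal edit must change & readout & first & first\\
\bottomrule
\end{tabular}
\caption{\textbf{The number of weights separating prior and posterior jumps at
$n\asymp\sqrt d$.} Entries are orders of magnitude at a small fixed total variation error.}
\label{tab:summary}
\end{table}

\subsection{Assumptions and notation}\label{sec:setup}

We consider a fully-connected network with $L\ge1$ hidden layers,
\[
h^0(x)=x\in\R^d,\qquad
z^\ell(x)=\tfrac{\sigma_W}{\sqrt d}W^\ell h^{\ell-1}(x)+\sigma_b b^\ell,\qquad
h^\ell(x)=\psi(z^\ell(x)),
\]
and scalar output $f_\theta=z^{L+1}$. Here $W^1,\dots,W^L\in\R^{d\times d}$,
$W^{L+1}=v^\top$ with $v\in\R^d$, $\sigma_W>0$ and $\sigma_b\ge0$. The parameters
$\theta$ split into the hidden weights $\theta^{\le L}$ and the readout
$\theta^{L+1}=(v,b^{L+1})$. Their prior is the standard normal distribution, which we
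denote by $\gamma$ in every dimension.

The dataset $\D=(X,y)$ is generated by the model: $\theta\sim\gamma$, the inputs
$x_1,\dots,x_n$ are i.i.d.\ $\N(0,I_d)$, and $y_a\sim\N(f_\theta(x_a),\sigma^2)$
independently, with $\sigma>0$. Given $\D$, the vector $\theta$ is therefore a sample
from the posterior $P_{\theta|\D}$.

The nonlinearity $\psi$ is Lipschitz. With $Z\sim\N(0,1)$, let
$q_1=\sigma_b^2+\sigma_W^2$ and
$q_{\ell+1}=\sigma_b^2+\sigma_W^2\E\psi(\sqrt{q_\ell}Z)^2$. We assume
\[
\text{(A1)}\quad \E\psi'(\sqrt{q_\ell}Z)\ne0\ \text{ for }1\le \ell\le L,\qquad\qquad
\text{(A2)}\quad \E[\psi(\sqrt{q_1}Z)(Z^2-1)]\ne0 .
\]
Both hold for ReLU, GELU, SiLU and softplus, whose odd part is $u/2$ and whose even part
increases with $|u|$. Assumption (A2) is needed only for the lower bound when $n>d$, so
the results for $n\le d$ also cover $\tanh$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
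$\|\cdot\|_0$ for the number of non-zero entries. The positive constants $c,C$, and
those implied by $\lesssim$, depend only on $\psi,L,\sigma_W,\sigma_b,\sigma$.

\section{Sparse repriorisation}\label{sec:sparse}

\subsection{Sparse repriorisation of linear models}

Marton's coupling turns $\phi\sim\gamma$ into a sample $\theta$ from a distribution $P$
on $\R^N$, one coordinate at a time. Let $p_j$ be the density of $\theta_j$ given
$\theta_1,\dots,\theta_{j-1}$ under $P$, and $\varphi$ the $\N(0,1)$ density. For
$j=1,\dots,N$:
\begin{equation}\label{eq:rule}
\begin{gathered}
\text{keep }\theta_j=\phi_j\text{ with probability }\min\{1,p_j(\phi_j)/\varphi(\phi_j)\},\\
\text{otherwise draw $\theta_j$ from the density proportional to }(p_j-\varphi)_+ .
\end{gathered}
\end{equation}
Each step is a maximal coupling of $p_j$ and $\varphi$. Pinsker's inequality, the
Cauchy--Schwarz inequality and the chain rule give Marton's bound
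\begin{equation}\label{eq:marton}
\E\|\theta-\phi\|_0\le\sum_{j=1}^N\sqrt{\tfrac12\E\,\KL(p_j\,\|\,\varphi)}
\le\sqrt{\tfrac N2\,\KL(P\,\|\,\gamma)} .
\end{equation}

A Bayesian linear model with features $\Psi\in\R^{n\times N}$ has posterior
$\N(\mu,\Sigma)$, where $\Sigma=(I+\sigma^{-2}\Psi^\top\Psi)^{-1}$ and
$\mu=\sigma^{-2}\Sigma\Psi^\top y$. The $p_j$ are then univariate Gaussians, which can be
read off a Cholesky factor of $\Sigma$.\footnote{All proofs are in
Appendix~\ref{app:proofs}.}

\begin{proposition}\label{prop:linear}
For any $\Psi$ and $y$, rule \eqref{eq:rule} returns $\theta\sim\N(\mu,\Sigma)$ with
\[
\E\|\theta-\phi\|_0\le\tfrac12\sqrt N
\bigl[y^\top(\sigma^2I+\Psi\Psi^\top)^{-1}y+\log\det(I+\sigma^{-2}\Psi\Psi^\top)\bigr]^{1/2}.
\]
\end{proposition}

Applied to the readout of a BNN, the rule has exactly the same output distribution as
$T$. It therefore inherits the guarantee of \citet[Theorem~2.1]{hron22}, for every
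architecture and fixed dataset they cover, while changing $O(\sqrt d)$ weights.

\subsection{Sparse repriorisation of Bayesian neural networks}

We now allow arbitrary procedures. An \emph{edit} is a random vector $\phi$, jointly
distributed with $(\theta,\D)$, which has law $\gamma$ and is independent of $\D$.
Conditionally on $\D$, an edit is simply a coupling of the prior and the posterior, so it
can be run in either direction. Define
\[
k_\epsilon=\min\bigl\{k:\ \Prob(\|\theta-\phi\|_0>k)\le\epsilon\text{ for some edit }\phi\bigr\},
\qquad
\bar k=\inf_{\phi}\E\|\theta-\phi\|_0 .
\]
Thus $\bar k$ is the average cost of exact repriorisation. The number $k_\epsilon$ is the
smallest budget with which a prior sample can be brought within total variation distance
$\epsilon$ of the posterior, on average over $\D$. Indeed, such a procedure becomes an
edit once its output is maximally coupled to the posterior. Conversely, an edit gives
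such a procedure if we do nothing whenever the budget would be exceeded.

\begin{theorem}\label{thm:main}
There are $c,C,\epsilon_0>0$ such that for all $d\ge C$, $1\le n\le d^2$ and
$0<\epsilon\le\epsilon_0$,
\[
c\,r\le k_\epsilon\le \frac{C}{\epsilon}\,r,\qquad\text{where}\qquad
r=\begin{cases}
\sqrt{nd} & \text{if } n\le c\,\epsilon\sqrt d,\\
n\sqrt d & \text{if } C\sqrt{\epsilon d}\le n\le d,\\
d\sqrt n & \text{if } d\le n\le d^2 .
\end{cases}
\]
Moreover, $c\min\{n\sqrt d,d\sqrt n\}\le\bar k\le C\min\{n\sqrt d,d\sqrt n\}$ for all
$1\le n\le d^2$.
\end{theorem}

For fixed $\epsilon$, the first two ranges are separated only by a constant factor in
$n$. Across this window, $k_\epsilon$ rises from order $d^{3/4}$ to order $d$.

\subsection{Interpreting the jump}

The three regimes reflect how much the data say about each block of weights. Let
$\I=\E\,\KL(P_{\theta|\D}\,\|\,\gamma)$ and
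$\Ih=\E\,\KL(P_{\theta^{\le L}|\D}\,\|\,\gamma)$.

\begin{proposition}\label{prop:info}
For all $n$ and $d$, we have $\I\lesssim n$ and $\Ih\lesssim\min\{n^2/d,\,n\}$.
\end{proposition}

By \eqref{eq:marton}, the readout costs at most order $\sqrt{nd}$. The hidden layers hold
much less information when $n\ll d$, but it is spread over order $d^2$ weights, so the
bound on their cost is $d\sqrt{\Ih}\lesssim n\sqrt d$. While $n\ll\sqrt d$, this cost can
be confined to an event of probability $O(n/\sqrt d)$, which the tolerance $\epsilon$
lets us ignore. Once $n\gg\sqrt d$, it has to be paid in full. The average $\bar k$
ignores no events, and has no jump.

This accounts for the upper bounds only. Marton's inequality can be very loose, for
example when the information sits in a few coordinates. A deep network also offers many
ways for an edit in one layer to compensate for another. We next rule out all such
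savings.

\section{Lower bounds: which layer has to change}\label{sec:lower}

Call a function \emph{$B$-stable} if changing one of its arguments, by any amount,
changes its value by at most $B$. We look for stable functions of the weights, built from
the data, whose posterior and prior means differ. Since $\theta$ generated the data,
these means can be computed without solving for the posterior. Our functions depend on
the labels only through $s_a=\operatorname{sign}(y_a)$. As an edit for $(X,y)$ is also
one for $(X,s)$, Theorem~\ref{thm:main} holds for probit classification too.

\subsection{The readout}

\begin{proposition}\label{prop:readout}
Let $d\ge C$ and $1\le n\le\sqrt d$. With probability at least $c$, any given edit changes
either more than $c\sqrt{nd}$ entries of $v$, or more than $d^{1/10}\sqrt{nd}$ hidden weights.
\end{proposition}

The proof sends the vector $\sum_a s_ax_a$ through the hidden weight matrices with the
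nonlinearities removed, and measures its clipped correlation with $v$. Below the jump,
the readout is thus special in a quantitative sense: avoiding it costs at least a power
of $d$ more.

\subsection{The first layer}

\begin{proposition}\label{prop:first}
Let $d\ge C$ and $2\le n\le d^2$. With probability at least $c\min\{1,n^2/d\}$, any given
edit changes more than $c\min\{n\sqrt d,\,d\sqrt n\}$ entries of $W^1$.
\end{proposition}

This holds even if all other layers are rewritten for free. In particular, when
$n\ge\sqrt d$, no procedure that leaves $W^1$ alone can have vanishing error, and that
includes $T$.

For $n\le d$, the proof uses the excess variance of the rows of $W^1$ along
$\sum_a s_ax_a$. For $n>d$, it uses the quadratic form of $\sum_a s_a(x_ax_a^\top-I)$.
Neither statistic is stable. Their gradients have Gaussian tails, so an edit which
targets the most influential weights could appear to save a logarithmic factor. To
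exclude this, we replace each statistic by a stable function with nearly the same
gradient \emph{under the prior}. Talagrand's transport inequality and
Proposition~\ref{prop:info} then show that the replacement keeps most of the signal
\emph{under the posterior}.

\section{Other related work}

\citet{pezzetti} combine repriorisation with function-space MCMC, and \citet{tiwary}
study how width helps posterior sampling. Subnetwork inference \citep{daxberger} selects
few weights to treat as random, with the aim of preserving predictions. Sparse weight
editing \citep{editing} aims at prescribed changes in a network's behaviour. Our target
is the joint distribution of the weights, as in Bayesian unlearning \citep{nguyen}.
\citet{cui} study the prediction error of deep random networks in the same proportional
scaling of width and input dimension.

Transport with Hamming cost is Ornstein's $\bar d$ distance \citep{ornstein}, and
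transport distances of this kind have been used to measure the stability of learning
algorithms \citep{raginsky}. Our quadratic statistic is the one behind principal Hessian
directions \citep{li}. We stabilise it by the classical device of Lipschitz
regularisation through infimal convolution, applied after making it convex.

\section{Conclusion}

With few observations, a posterior sample of a wide BNN is a prior sample with about
$\sqrt{nd}$ readout weights redrawn, and no procedure does better by more than a constant
factor. This description ends abruptly at $n\asymp\sqrt d$. Beyond that point the first
layer sets the cost, although the fraction of weights that must change still vanishes
until $n\asymp d^2$.

Our lower bounds assume well-specified data and an input dimension equal to the width,
and we have not identified sharp constants. For odd nonlinearities and $n\gg d$, they
leave a gap between $d^{3/2}$ and $d\sqrt n$. The optimal readout update is efficient,
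but our hidden-layer coupling uses exact posterior conditionals. We do not know whether
the optimal cost above the jump can be attained in polynomial time.

\appendix
\section{Proofs}\label{app:proofs}

We use standard concentration inequalities freely \citep{blm,vershynin}. In particular,
a standard Gaussian matrix with at most $d$ rows and columns has norm at most $3\sqrt d$
with probability at least $1-e^{-d/2}$, and its norm divided by $\sqrt d$ has bounded
moments. All statistics below have second moments polynomial in $d$. Altering them on an
event of probability $e^{-\Omega(d)}$ thus alters their means by $e^{-\Omega(d)}$.
Lemmas~\ref{lem:transfer}--\ref{lem:signal} are proved at the end.

Let $w_1,\dots,w_d$ be the rows of $W^1$. They are exchangeable given $\D$, because
permuting the first-layer units preserves both the prior and $f_\theta$. Define vectors
$\xi(x),\chi(x),\beta\in\R^d$ by
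\[
\xi_j(x)=\frac{w_j\cdot x}{\sqrt d},\qquad
\chi_j(x)=\xi_j(x)^2-\frac{|w_j|^2}{d}-\frac{|x|^2}{d}+1,\qquad
\beta=\frac{(W^L\cdots W^2)^\top v}{d^{(L-1)/2}},
\]
with $\beta=v$ if $L=1$. For $n\le d$, let
\[
t=n^{-1/2}\textstyle\sum_a s_ax_a\quad\text{if }\|X\|\le3\sqrt d,\qquad t=0\quad\text{otherwise}.
\]
Then $|t|\le3\sqrt d$. Rotating the inputs and the rows of $W^1$ together leaves the
labels unchanged, so the law of $t$ is rotation invariant. Its coordinates therefore have
bounded moments of every order.

For $R\ge1$, fix an odd $C^2$ \emph{clipping function} $\tau=\tau_R$ with $\tau(u)=u$ on
$[-R,R]$, $0\le\tau'\le1$, $|\tau|\le2R$ and $|\tau''|\le2/R$. It acts on vectors
coordinatewise, and $\odot$ is the coordinatewise product. We write $\delta_R$ for
quantities that tend to zero as $R\to\infty$, uniformly in $n$ and $d$.

\subsection{Proposition~\ref{prop:linear}}

\begin{proof}
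We have $2\KL(\N(\mu,\Sigma)\,\|\,\gamma)=|\mu|^2+\tr(\Sigma-I)-\log\det\Sigma$. The
trace is non-positive, and $\det\Sigma^{-1}=\det(I+\sigma^{-2}\Psi\Psi^\top)$. From
$\mu=\Psi^\top(\sigma^2I+\Psi\Psi^\top)^{-1}y$ we get
$|\mu|^2\le y^\top(\sigma^2I+\Psi\Psi^\top)^{-1}y$. Now apply \eqref{eq:marton}.
\end{proof}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
Given $\D$, first couple $\theta^{\le L}$ with $\phi^{\le L}\sim\gamma$. Then, given
$(\D,\theta^{\le L},\phi^{\le L})$, couple the conditional posterior of $\theta^{L+1}$
with $\phi^{L+1}\sim\gamma$ by \eqref{eq:rule}. The result is an edit. By
\eqref{eq:marton}, Jensen's inequality, the chain rule and Proposition~\ref{prop:info},
the second step changes on average at most $\sqrt{(d+1)\I/2}\lesssim\sqrt{nd}$ weights.

If the first step also uses \eqref{eq:rule}, it changes on average
$\lesssim d\sqrt{\Ih}\lesssim\min\{n\sqrt d,d\sqrt n\}$ weights. This bounds $\bar k$,
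and Markov's inequality bounds $k_\epsilon$ in the last two regimes. If instead the first
step is a maximal coupling, Pinsker's inequality gives
$\Prob(\theta^{\le L}\ne\phi^{\le L})\le\sqrt{\Ih/2}\lesssim n/\sqrt d$. This is at most
$\epsilon/2$ when $n\le c\epsilon\sqrt d$. Markov's inequality for the readout then gives
$k_\epsilon\lesssim\sqrt{nd}/\epsilon$.

Proposition~\ref{prop:readout} gives the lower bound in the first regime, and all lower
bounds when $n=1$. For $n\ge2$ in the other regimes, the probability in
Proposition~\ref{prop:first} exceeds $\epsilon$ if $\epsilon_0$ is small and $C$ is large.
Finally, the lower bound on $\bar k$ for $n\ge2$ is \eqref{eq:mean} below.
\end{proof}

\subsection{Proposition~\ref{prop:info}}

\begin{proof}
Since $\theta$ is independent of $X$, the quantities $\I$ and $\Ih$ are the mutual
informations $I(U;y\,|\,X)$ for $U=\theta$ and $U=\theta^{\le L}$. Each is at most
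$\E\,\KL(P_{y|U,X}\,\|\,Q)$ for any distribution $Q$. Taking $Q=\N(0,\sigma^2I)$ gives
$\Ih\le\I\le\E|f_\theta(X)|^2/(2\sigma^2)\lesssim n$.

Given $(\theta^{\le L},X)$, we have $y\sim\N(0,A)$, where $A-\sigma^2I$ has entries
$\sigma_b^2+\sigma_W^2h^L(x_a)\cdot h^L(x_b)/d$. In the notation of
Lemma~\ref{lem:kernel}, let $B-\sigma^2I$ be the $n\times n$ matrix with diagonal entries
$K^{L+1}_{11}$ and off-diagonal entries $K^{L+1}_{12}$. That lemma gives
$B\succeq\sigma^2I$ and $\E\|A-B\|_F^2\lesssim n^2/d$. Bounding the KL divergence by its
symmetrisation,
\[
\KL(\N(0,A)\,\|\,\N(0,B))\le\tfrac12\tr[(A-B)B^{-1}(A-B)A^{-1}]
\le\frac{\|A-B\|_F^2}{2\sigma^4}.\qedhere
\]
\end{proof}

The rows $w_j$ are independent under the prior and exchangeable given $\D$. Since KL
divergence from a product measure is superadditive, we also obtain
\begin{equation}\label{eq:row}
\E\,\KL(P_{w_1|\D}\,\|\,\gamma)\le\Ih/d\lesssim\min\{(n/d)^2,\,n/d\}.
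\end{equation}

\subsection{Proposition~\ref{prop:readout}}

\begin{proof}
Let $t^0=t$, $t^\ell=W^\ell t^{\ell-1}/\sqrt d$, and $H(\theta)=\tau(v)\cdot\tau(t^L)$.
A subscript $\circ$ marks the same quantities computed from the edit $\phi$, with the same $t$.

\emph{Step 1: the signal.} By Lemma~\ref{lem:signal}(a),
\[
|\E[v\cdot t^L]|=\sqrt n\,|\E[s_1\,\beta\cdot\xi(x_1)]|+O(e^{-\Omega(d)})\gtrsim\sqrt{nd}.
\]
To control the effect of clipping, let $V=W^L\cdots W^1/d^{L/2}$ and
$m=\E[s_1x_1\,|\,\theta]$, so that $|m|\le1$. Given $\theta$, the vectors $s_aVx_a$ are
i.i.d.\ with mean $Vm$, and each coordinate has fourth moment at most $3\|V\|^4$. Hence
\[
\textstyle\sum_j\E(t^L_j)^4\lesssim\E[n^2|Vm|^4+d\|V\|^4]\lesssim d .
\]
Apply Lemma~\ref{lem:transfer}(a) with $w=v$, $U=(\theta^{\le L},\D)$, $\iota=\I\lesssim n$
and $g(u)=u\cdot t^L-\tau(u)\cdot\tau(t^L)$. The gradient of $g$ is $4$-Lipschitz, and
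\[
(\partial_jg(u))^2\le(t_j^L)^2\bigl(\mathbf 1\{|t_j^L|>R\}+\mathbf 1\{|u_j|>R\}\bigr),
\]
so we may take $\delta^2\lesssim d/R^2$. Thus $|\E g(v)|\lesssim\sqrt{nd}/R+n$, where
$n=o(\sqrt{nd})$. Fixing a large constant $R$, we get $|\E H(\theta)|\ge c'\sqrt{nd}$.
Lemma~\ref{lem:transfer}(b), with the same $w$ and $U$, gives $\E H(\theta)^2\lesssim nd$.
Since $v_\circ\sim\gamma$ is independent of $t^L_\circ$, we also have $\E H(\phi)=0$ and
$\E H(\phi)^2\lesssim d$.

\emph{Step 2: a typical event.} Let $\lambda=\log d$,
$p^L=\tau(v_\circ)\odot\tau'(t^L_\circ)$ and
$p^{\ell-1}=(W_\circ^\ell)^\top p^\ell/\sqrt d$. Let $\mathcal E$ be the event that, for
all $1\le\ell\le L$, we have $\|W^\ell_\circ\|\le3\sqrt d$ and all entries of $W^\ell$,
$W^\ell_\circ$, $p^\ell$ and $t^{\ell-1}$ are at most $\lambda$ in absolute value. We claim
that $\Prob(\mathcal E)=1-o(1)$, uniformly over edits and $n\le\sqrt d$.

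The matrices are marginally standard Gaussian. For $p^\ell$, apply Hoeffding's inequality
in $v_\circ$, conditionally on $(\phi^{\le L},\D)$. For $t^{\ell-1}$, consider first the
law $Q$ under which $\theta^{\le L}$ and $\D$ are independent. There $t^0$ is rotation
invariant with $|t^0|\le3\sqrt d$, and each later $t^\ell$ has conditionally Gaussian
entries whose variance $|t^{\ell-1}|^2/d$ is bounded with probability $1-o(1)$. The event
$\mathcal B$ that some entry exceeds $\lambda$ therefore has $Q(\mathcal B)=o(1)$. Since
$\Ih\lesssim1$, the data processing inequality gives
$\Prob(\mathcal B)\le(\Ih+\log2)/\log(1/Q(\mathcal B))=o(1)$.

\emph{Step 3: hidden edits have little effect.} Suppose $\mathcal E$ holds, and that the
edit changes $k_1$ entries of $v$ and $k_2$ hidden weights. Then
\[
t^\ell-t^\ell_\circ=\frac{W_\circ^\ell(t^{\ell-1}-t_\circ^{\ell-1})}{\sqrt d}+e^\ell,\qquad
e^\ell=\frac{(W^\ell-W_\circ^\ell)t^{\ell-1}}{\sqrt d},\qquad
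\|e^\ell\|_1\le\frac{2k_2\lambda^2}{\sqrt d}.
\]
Consequently $|t^L-t^L_\circ|\lesssim k_2\lambda^2/\sqrt d$ and
$|p^L\cdot(t^L-t_\circ^L)|=|\sum_\ell p^\ell\cdot e^\ell|\lesssim k_2\lambda^3/\sqrt d$.
Replacing $v$ by $v_\circ$, and then expanding $\tau$ around $t^L_\circ$, gives
\[
|H(\theta)-H(\phi)|\le8R^2k_1+Ck_2\lambda^3/\sqrt d+Ck_2^2\lambda^4/d .
\]
If $k_2\le d^{1/10}\sqrt{nd}$, the last two terms are $o(\sqrt{nd})$, because $n\le\sqrt d$.

Let $\pi$ be the probability that $k_1>c'\sqrt{nd}/(16R^2)$ or $k_2>d^{1/10}\sqrt{nd}$.
On this event and on $\mathcal E^c$, use the Cauchy--Schwarz inequality and Step~1:
\[
c'\sqrt{nd}\le\E|H(\theta)-H(\phi)|
\le\bigl(\tfrac{c'}2+o(1)\bigr)\sqrt{nd}+C\sqrt{nd}\,\sqrt{\pi+o(1)} .
\]
Hence $\pi\gtrsim1$ for large $d$.
\end{proof}

\subsection{Proposition~\ref{prop:first}}

\begin{proof}
Let $\iota_n=\min\{n^2/d,n\}$, so that $d\sqrt{\iota_n}=\min\{n\sqrt d,d\sqrt n\}$. Call a
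function $F=F(\,\cdot\,;\D)$ on $\R^{d\times d}$ a \emph{witness} if it is $1$-stable with
$\int F\,d\gamma=0$ for every $\D$, and $S=\E F(W^1)\gtrsim d\sqrt{\iota_n}$.

\emph{Step 1: witnesses suffice.} Let $W^1_\circ$ be the first layer of an edit and
$k=\|W^1-W^1_\circ\|_0$. Then $\E F(W^1_\circ)=0$ and $|F(W^1)-F(W^1_\circ)|\le k$, so
\begin{equation}\label{eq:mean}
\E k\ge S\gtrsim d\sqrt{\iota_n}.
\end{equation}
By Lemma~\ref{lem:transfer}(b) and Proposition~\ref{prop:info}, both $F(W^1)$ and
$F(W^1_\circ)$ have second moment $\lesssim d^2(1+\iota_n)$. Hence
$S\le S/2+Cd\sqrt{1+\iota_n}\,\Prob(k>S/2)^{1/2}$. This gives
$\Prob(k>S/2)\gtrsim\iota_n/(1+\iota_n)\gtrsim\min\{1,n^2/d\}$, as required.

An edit for $n$ observations is also an edit for any fixed subset of them. At the cost of
constant factors, it is therefore enough to construct witnesses for $2\le n\le c_1d$ and
for $C_1d\le n\le c_1d^2$, where $c_1$ is a small and $C_1$ a large constant of our choice.

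\emph{Step 2: a witness for $2\le n\le c_1d$.} Let $a(w)=w\cdot t/\sqrt d$ and
$\zeta_{ab}=\xi(x_a)\cdot\xi(x_b)-x_a\cdot x_b$. When $\|X\|\le3\sqrt d$,
\[
\sum_j\Bigl(a(w_j)^2-\int a^2d\gamma\Bigr)=\frac1n\sum_{a,b}s_as_b\zeta_{ab}.
\]
The diagonal terms have mean zero, since $s_a^2=1$. By Lemma~\ref{lem:signal}(c) and
exchangeability,
\begin{equation}\label{eq:variance}
\E\Bigl[a(w_1)^2-\int a^2d\gamma\Bigr]\gtrsim n/d .
\end{equation}
Let $\tilde a(w)=\tau(w)\cdot\tau(t)/\sqrt d$ and $G(w)=2\int_0^{\tilde a(w)}\tau(u)\,du$.
Then $G$ is $(32R^3/\sqrt d)$-stable. Since $|\nabla a|,|\nabla\tilde a|\le3$, the Hessian
of $G-a^2$ has norm at most $36+16R$, and
\[
\tfrac12|\nabla G-\nabla a^2|\le3|\tilde a-a|+3|\tau(a)-a|+|a|\,|\nabla\tilde a-\nabla a| .
\]
Evaluate this at $u\sim\gamma$, independent of $t$. We have
\[
\E(\tilde a-a)^2=\E(\tau(u_1)\tau(t_1)-u_1t_1)^2\le\delta_R,\qquad
\E|\nabla\tilde a-\nabla a|^2=\E(\tau'(u_1)\tau(t_1)-t_1)^2\le\delta_R .
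\]
Also, $a(u)$ has bounded fourth moment and $|\nabla\tilde a-\nabla a|\le6$. It follows that
$\E\int|\nabla G-\nabla a^2|^2d\gamma\le\delta_R$.

By Lemma~\ref{lem:transfer}(a) and \eqref{eq:row}, replacing $a^2$ by $G$ changes the left
side of \eqref{eq:variance} by at most $\delta_R\,n/d+CR(n/d)^2$. Choose $R$ large and then
$c_1$ small, so that $\E[G(w_1)-\int G\,d\gamma]\gtrsim n/d$. Then
$F(W^1)=\frac{\sqrt d}{32R^3}\sum_j\bigl(G(w_j)-\int G\,d\gamma\bigr)$ has mean
$\gtrsim n\sqrt d$ and is a witness.

\emph{Step 3: a quadratic signal for $C_1d\le n\le c_1d^2$.} For symmetric $M$, write
$Q_M(w)=w^\top Mw-\tr M$. With an absolute constant $C_0$ fixed in Step~4, take
\[
M=\frac1{C_0\sqrt{nd}}\sum_as_a(x_ax_a^\top-I),\qquad\text{so that}\qquad
Q_M(w_j)=\frac{\sqrt d}{C_0\sqrt n}\sum_as_a\chi_j(x_a).
\]
Lemma~\ref{lem:signal}(b) gives $|\E[s_1\beta\cdot\chi(x_1)]|\gtrsim\sqrt d$. Given
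$(x_1,\beta)$, the $\chi_j(x_1)$ are i.i.d.\ and centred. Moreover, $\beta$ is independent
of $\chi(x_1)$, and the coordinates of both have bounded fourth moments. Hence
$\E[((\beta-\tau_{R_0}(\beta))\cdot\chi(x_1))^2]\le\delta_{R_0}d$. For a large constant
$R_0$ we obtain $|\E[s_1\tau_{R_0}(\beta)\cdot\chi(x_1)]|\gtrsim\sqrt d$, and so
\begin{equation}\label{eq:quadratic}
\sum_j\E|Q_M(w_j)|\ge\frac1{2R_0}\Bigl|\E\sum_j\tau_{R_0}(\beta_j)Q_M(w_j)\Bigr|
\gtrsim d\sqrt n .
\end{equation}

\emph{Step 4: removing large eigenvalues.} Let $M_\theta=\E[M\,|\,\theta]$. Since
$\operatorname{Var}(x_1^\top Bx_1)=2\|B\|_F^2$ for symmetric $B$, we have
$\|\E[s_1(x_1x_1^\top-I)\,|\,\theta]\|_F\le\sqrt2$. Thus $\|M_\theta\|_F^2\lesssim n/d$.

Given $\theta$ and a unit vector $e$, the variables $s_a((e\cdot x_a)^2-1)$ are i.i.d.\
with sub-exponential norm bounded by an absolute constant. Apply Bernstein's inequality on
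a $\frac14$-net of the sphere with at most $9^d$ points. As $n\ge d$, this gives
$\|M-M_\theta\|\le\frac12$ with probability at least $1-2e^{-d}$ if $C_0$ is large.

Let $\tilde M$ be $M$ with its eigenvalues truncated to $[-1,1]$. It is a function of $\D$
alone. On the event above, Weyl's inequality for the singular values $\lambda_i$ bounds the
trace norm of the difference:
\[
\|M-\tilde M\|_{\mathrm{tr}}=\sum_i(\lambda_i(M)-1)_+
\le\sum_i(\lambda_i(M_\theta)-\tfrac12)_+\le\tfrac12\|M_\theta\|_F^2\lesssim n/d .
\]
Since $\sum_j|Q_{M-\tilde M}(w_j)|\le(\|W^1\|^2+d)\|M-\tilde M\|_{\mathrm{tr}}$, replacing
$M$ by $\tilde M$ changes the left side of \eqref{eq:quadratic} by $O(n)$. Now
$n\le\sqrt{c_1}\,d\sqrt n$, so for small $c_1$ exchangeability gives
\begin{equation}\label{eq:flat}
\E|Q_{\tilde M}(w_1)|\ge c_2\sqrt n ,
\end{equation}
where $c_2>0$ does not depend on $c_1$ or $C_1$.

\emph{Step 5: a stable version of the quadratic form.} Let $A=2I+\tilde M$, so that
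$I\preceq A\preceq3I$, and define
\[
J(w)=\max_{p\in[-R,R]^d}\{2p\cdot w-p^\top A^{-1}p\}.
\]
The maximiser $p(w)$ is the projection of $Aw$ onto the cube in the inner product given by
$A^{-1}$, and $\nabla J=2p$. Comparing this inner product with the Euclidean one shows that
$p$ is $3$-Lipschitz, and that
$|p(w)-Aw|\le\sqrt3\operatorname{dist}(Aw,[-R,R]^d)$.

Let $G(w)=J(\tau(w))-2|\tau(w)|^2$, shifted by a constant so that $\int G\,d\gamma=0$. It is
$16R^2$-stable, and its gradient $\tau'(w)\odot(2p(\tau(w))-4\tau(w))$ is $30$-Lipschitz.
Comparing with $\nabla Q_{\tilde M}(w)=2Aw-4w$,
\[
|\nabla G-\nabla Q_{\tilde M}|\le10R\,|\mathbf 1-\tau'(w)|+10\,|\tau(w)-w|
+2\sqrt3\operatorname{dist}(Aw,[-R,R]^d).
\]
Under $\gamma$, the coordinates of $w$ and $Aw$ are centred Gaussians with variance at most
$9$. The right side therefore has $L^2(\gamma)$ norm at most $\delta_R\sqrt d$.
Lemma~\ref{lem:transfer}(a) and \eqref{eq:row} give
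\[
\E|G(w_1)-Q_{\tilde M}(w_1)|\lesssim\delta_R\sqrt d+\delta_R\sqrt n+n/d
\lesssim(\delta_R+\sqrt{c_1})\sqrt n .
\]
For large $R$ and small $c_1$, \eqref{eq:flat} now yields $\E|G(w_1)|\ge c_2\sqrt n/2$. By
the Gaussian Poincar\'e inequality, $\int|G|\,d\gamma\le(2+\delta_R)\sqrt d$, which is at
most $c_2\sqrt n/4$ for large $C_1$. Hence
$F(W^1)=\frac1{16R^2}\sum_j\bigl(|G(w_j)|-\int|G|\,d\gamma\bigr)$ has mean
$\gtrsim d\sqrt n$ and is a witness.
\end{proof}

\subsection*{Auxiliary results}

\begin{lemma}\label{lem:transfer}
Let $w\in\R^N$ and $U$ be random, with $\E\,\KL(P_{w|U}\,\|\,\gamma)\le\iota$. Let
$g=g(\,\cdot\,;U)$ satisfy $\int g\,d\gamma=0$ for every $U$.
\begin{enumerate}
\item[(a)] If $\nabla g$ is $\Lambda$-Lipschitz and $\E\int|\nabla g|^2d\gamma\le\delta^2$, then
\[
|\E g(w)|\le\delta\sqrt{2\iota}+\Lambda\iota,\qquad
\E|g(w)|\le\delta+\delta\sqrt{2\iota}+\Lambda\iota .
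\]
\item[(b)] If $g$ is $1$-stable, then $\E g(w)^2\le N(\iota+\log3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) \citet{talagrand} proved that the squared $2$-Wasserstein distance between any $P$ and
$\gamma$ is at most $2\KL(P\,\|\,\gamma)$. Applying this given $U$ yields $u\sim\gamma$,
independent of $U$, with $\E|w-u|^2\le2\iota$. Thus
\[
\E|g(w)-g(u)|\le\E\bigl[|\nabla g(u)|\,|w-u|+\tfrac\Lambda2|w-u|^2\bigr]
\le\delta\sqrt{2\iota}+\Lambda\iota .
\]
Finally, $\E g(u)=0$, and $\E|g(u)|\le\delta$ by the Poincar\'e inequality.

(b) McDiarmid's inequality gives $\gamma(|g|>r)\le2e^{-2r^2/N}$, so
$\int e^{g^2/N}d\gamma\le3$. Apply the Donsker--Varadhan inequality
$\int h\,dP\le\KL(P\,\|\,\gamma)+\log\int e^hd\gamma$ with $h=g^2/N$ and $P=P_{w|U}$.
\end{proof}

Let $\hat K^\ell$ be the $2\times2$ matrix with entries
$\sigma_b^2+\sigma_W^2h^{\ell-1}(x_a)\cdot h^{\ell-1}(x_b)/d$, for two independent standard
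Gaussian inputs $x_1,x_2$. Define $K^1=\sigma_b^2\mathbf 1\mathbf 1^\top+\sigma_W^2I$ and
$K^{\ell+1}=\kappa(K^\ell)$, where
\[
\kappa(\Gamma)=\sigma_b^2\mathbf 1\mathbf 1^\top
+\sigma_W^2\,\E_{u\sim\N(0,\Gamma)}[\psi(u)\psi(u)^\top].
\]

\begin{lemma}\label{lem:kernel}
For $1\le\ell\le L+1$, we have $0\le K^\ell_{12}<K^\ell_{11}=K^\ell_{22}=q_\ell$. Moreover,
$(\E\|\hat K^\ell-K^\ell\|^p)^{1/p}\le C_p/\sqrt d$ for every $p\ge2$.
\end{lemma}

\begin{proof}
Both claims hold for $\ell=1$, and we proceed by induction. Let $u\sim\N(0,K^\ell)$. The
Hermite expansion of $\psi$ gives $K^{\ell+1}_{12}\ge0$. Also
$K^{\ell+1}_{11}-K^{\ell+1}_{12}=\frac12\sigma_W^2\E(\psi(u_1)-\psi(u_2))^2>0$, since $u$
is non-degenerate and $\psi$ is continuous and non-constant.

The map $\kappa$ is smooth near the positive definite matrix $K^\ell$, as the Gaussian
density is, and it grows at most linearly. So for all $\Gamma\succeq0$,
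\begin{equation}\label{eq:taylor}
\|\kappa(\Gamma)-K^{\ell+1}\|\lesssim\|\Gamma-K^\ell\|,\qquad
\|\kappa(\Gamma)-K^{\ell+1}-D\kappa(K^\ell)[\Gamma-K^\ell]\|\lesssim\|\Gamma-K^\ell\|^2 .
\end{equation}
Given the inputs and the layers below $\ell$, the matrix $\hat K^{\ell+1}$ is an average of
$d$ i.i.d.\ matrices with mean $\kappa(\hat K^\ell)$ and $L^p$ norm at most
$C_p(1+\|\hat K^\ell\|)$. The Marcinkiewicz--Zygmund inequality and the first bound in
\eqref{eq:taylor} complete the induction.
\end{proof}

\begin{lemma}\label{lem:signal}
As $d\to\infty$:
\begin{enumerate}
\item[(a)] $\E[s_1\,\beta\cdot\xi(x_1)]/\sqrt d$ has a non-zero limit;
\item[(b)] under \textup{(A2)}, so does $\E[s_1\,\beta\cdot\chi(x_1)]/\sqrt d$;
\item[(c)] $\E[s_1s_2\zeta]$ has a positive limit, where $\zeta=\xi(x_1)\cdot\xi(x_2)-x_1\cdot x_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) and (b). Let $g^1$ be $\xi(x_1)$ or $\chi(x_1)$, and let
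$g^\ell=W^\ell g^{\ell-1}/\sqrt d$, so that $\beta\cdot g^1=v\cdot g^L$. The overlaps
$o_\ell=h^\ell(x_1)\cdot g^\ell/d$ and the norms $|g^\ell|^2/d$ are bounded in $L^2$. By the
law of large numbers given $x_1$, the overlap $o_1$ converges in probability to
\[
\sigma_W\E\psi'(\sqrt{q_1}Z)\quad\text{in case (a)},\qquad
\frac{\sigma_W^2}{q_1}\E[\psi(\sqrt{q_1}Z)(Z^2-1)]\quad\text{in case (b)}.
\]
For $\ell\ge2$, condition on the input and the lower layers. The pairs
$(z_j^\ell(x_1),g_j^\ell)$ are then i.i.d.\ centred Gaussian, with covariance
$\sigma_Wo_{\ell-1}$, and the first component has variance $\hat K^\ell_{11}\to q_\ell$. By
Gaussian integration by parts and Chebyshev's inequality,
$o_\ell-\sigma_W\E\psi'(\sqrt{q_\ell}Z)\,o_{\ell-1}\to0$ in probability. So $o_L$ converges
to a non-zero constant by (A1). Integrating out the readout and the noise,
\[
\E[s_1\,v\cdot g^L]/\sqrt d
=\sqrt{2/\pi}\;\E\bigl[\sigma_Wo_L\,(\hat K^{L+1}_{11}+\sigma^2)^{-1/2}\bigr],
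\]
and the claim follows by uniform integrability.

(c) Given the inputs, $\zeta$ is a sum of $d$ i.i.d.\ centred terms, one for each
first-layer unit. Thus $\E\zeta=0$ and $\E\zeta^2\lesssim d$. Let
$\Delta^\ell=\E[\hat K^\ell\zeta]$. Terms from different units cancel in $\Delta^2$, so
\[
\Delta^2\to\sigma_W^2\,\E[\psi(u)\psi(u)^\top Z_1Z_2],\qquad u_a=\sigma_WZ_a+\sigma_bZ_0,
\]
with $Z_0,Z_1,Z_2$ independent standard normals. This limit has zero diagonal. Its
off-diagonal entry is $\sigma_W^2\rho_1$, where
$\rho_\ell=\sigma_W^2\E_{u\sim\N(0,K^\ell)}[\psi'(u_1)\psi'(u_2)]$. Since $K^\ell_{12}\ge0$,
the Hermite expansion of $\psi'$ and (A1) give
$\rho_\ell\ge\sigma_W^2(\E\psi'(\sqrt{q_\ell}Z))^2>0$.

For $2\le\ell\le L$, the variable $\zeta$ does not depend on layer $\ell$. Hence
\eqref{eq:taylor}, Lemma~\ref{lem:kernel} and the Cauchy--Schwarz inequality give
\[
\Delta^{\ell+1}=\E[\kappa(\hat K^\ell)\zeta]=D\kappa(K^\ell)[\Delta^\ell]+O(d^{-1/2}).
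\]
The diagonal of $\kappa(\Gamma)$ does not depend on $\Gamma_{12}$, and
$\partial\kappa_{12}/\partial\Gamma_{12}=\rho_\ell$ at $K^\ell$ by Gaussian integration by
parts. So $\Delta^{L+1}$ converges to a matrix with zero diagonal and off-diagonal entry
$\sigma_W^2\rho_1\cdots\rho_L>0$. Finally,
\[
\E[s_1s_2\,|\,\theta^{\le L},x_1,x_2]=\Phi(\hat K^{L+1}),\qquad
\Phi(\Gamma)=\frac2\pi\arcsin\frac{\Gamma_{12}}{\sqrt{(\Gamma_{11}+\sigma^2)(\Gamma_{22}+\sigma^2)}} .
\]
The function $\Phi$ is bounded, smooth near $K^{L+1}$, and has a positive derivative in
$\Gamma_{12}$. The same expansion gives
$\E[s_1s_2\zeta]=D\Phi(K^{L+1})[\Delta^{L+1}]+O(d^{-1/2})$, which has a positive limit.
\end{proof}

\end{document}
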